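# Affine multiplier rules in nonsmooth problems of the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a codifferentiable integrand the Euler–Lagrange condition is a family of inclusions $(\operatorname{div}\zeta,\zeta)\in A+w$. Here $A$ is the subdifferential and $w$ runs over the measurable selections of the superdifferential. We ask whether the multiplier $\zeta$ can be chosen as an affine function of $w$, once $A$ is enlarged to $A+\gamma(A-A)$. For the Dirichlet problem with $m$ unknown functions of $d$ variables, a constant $\gamma$ that serves all integrands exists if and only if $\min\{d,m\}=1$. For $m=1$ one can take $\gamma=5$, and $\gamma=0$ if the superdifferential is parallel to the $u$-axis. For $d=1$ one can take $\gamma$ polynomial in $m$, and $\gamma$ must grow at least like $\sqrt m$. For $d,m\ge2$ we construct a piecewise linear integrand with smooth coefficients and a global minimizer at which no finite $\gamma$ works. The case $d=1$ rests on a bound, independent of $n$, for the projection constants of subspaces of $\ell_\infty^n$ of bounded pathwidth.

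**Mathematics Subject Classification.** 49K10, 49J52, 46B20.

**Keywords and phrases.** Calculus of variations, codifferential, Euler–Lagrange inclusion, affine selection, projection constant.

## 1. Introduction

This paper concerns the multipliers in necessary optimality conditions for nonsmooth variational problems. The conditions of Clarke [7] and of Ioffe and Rockafellar [16] assert the existence of a single multiplier. Dolgopolik [10, 12] used the codifferentials of Demyanov [8] to obtain a condition of another kind. The integrand is described to first order by two convex sets $A(x)$ and $B(x)$, and for *every* measurable selection $w$ of $B$ there must be a field $\zeta$ with
$$(\operatorname{div}\zeta(x),\zeta(x))\in A(x)+w(x)\quad\text{for a.e. }x.$$
The examples in [10, 12] show that this condition rejects points which the earlier conditions accept. To confirm it, however, one has to solve infinitely many inclusions.

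Multipliers of this kind cannot in general be chosen independently of the selection (cf. [11] for mathematical programming). On the other hand, the pairs $(w,\zeta)$ satisfying the inclusion form a convex set. It is therefore natural to ask whether $\zeta$ can be chosen to depend on $w$ *affinely*. Such a rule solves all the inclusions at once, and finding it is a single convex feasibility problem. To our knowledge this question has not been considered.

We say that an affine rule has *loss* $\gamma$ if it solves the inclusions with $A$ replaced by $A+\gamma(A-A)$. Suppose that Dolgopolik's condition holds in a problem with $m$ unknown functions of $d$ variables.

- If $m=1$, there is an affine rule with loss $5$. There is one with loss $0$ if $B(x)$ is parallel to the $u$-axis (Theorems 3.1 and 3.2).
- If $d=1$, there is an affine rule with loss $10(2m)^{9/2}$, whatever the integrand and the interval (Theorem 5.1).
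- If $d,m\ge2$, there may be no affine rule with finite loss, even at a global minimizer (Theorem 6.1).

Two examples show that a positive loss is unavoidable already for $d=m=1$, and that for $d=1$ the loss must grow with $m$.

Related questions have been studied in other fields. In robust optimization affine rules go back to [2]. They are optimal for certain discrete-time systems with scalar state and disturbance [4], while in general their loss grows with the dimension of the uncertain data [3]. Here these data are infinite-dimensional. Bourgain and Brezis [5] found a solvable divergence equation with no bounded linear solution operator. Fefferman [13] constructed linear solution operators for Whitney's problems with a loss independent of the data.

Our main tool is Theorem 4.2, on projections in $\ell_\infty^n$. For spaces of flows in graphs of bounded pathwidth, a bound of this type follows from [19, 22]. We need it for arbitrary subspaces, where embeddings into trees are not available. We borrow from the work on electrical flows [15, 23] the idea of estimating the entrywise absolute value of an orthogonal projection and then varying the weights. The estimate itself, Lemma 4.3, extends Muckenhoupt's criterion for Hardy's inequality [21] (rank one) and, with a larger constant, the bound of Boyd and Doyle [6] (time-invariant systems). The counterexample for $d,m\ge2$ turns the flow–cut gap of expander graphs, due to Leighton and Rao [20], into an integrand.

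We treat Dirichlet boundary conditions only, and the positive constants above are not claimed to be optimal.

## 2. Affine rules for the multiplier

In this section we recall the optimality condition and define affine rules.

Let $\Omega\subset\mathbb R^d$ be open and bounded, let $E=\mathbb R^m\times\mathbb R^{m\times d}$, and write $Jh=(h,\nabla h)$. The support function of a set $C$ is denoted by $\sigma_C$. A set-valued map $C$ from $\Omega$ to $E$ is called *admissible* if it is measurable, has nonempty compact convex values and is bounded by an integrable function. The set $S(C)$ of its measurable selections is then convex and weakly compact in $L_1(\Omega,E)$. We use the measurable selection theorems of [1, Chap. 8] without comment. Put
$$N=\Big\{z\in L_1(\Omega,E)\ \Big|\ \int_\Omega\langle z,Jh\rangle\,dx=0\quad\forall h\in C_0^\infty(\Omega,\mathbb R^m)\Big\}.$$
This is the closed subspace of all integrable pairs $(\operatorname{div}\zeta,\zeta)$.

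Consider the functional $\mathcal I(u)=\int_\Omega g(x,u,\nabla u)\,dx$, where $g$ has a codifferential $[\underline dg,\overline dg]$ with respect to $(u,\xi)$. For a given $u^*$ set
$$A(x)=\{v\mid[0,v]\in\underline dg(x,Ju^*(x))\},\qquad B(x)=\{w\mid[0,w]\in\overline dg(x,Ju^*(x))\}.$$
Under the assumptions of [10, Thm. 6.1] these maps are admissible. That theorem states that if $u^*$ is a local minimizer for its boundary values, then
$$\text{for every } w\in S(B)\text{ there is } z\in N\text{ with } z-w\in S(A).\tag{2.1}$$

From now on $(A,B)$ is an arbitrary pair of admissible maps. Every such pair arises in the above way at $u^*=0$, from the integrand
$$g(x,y)=\sigma_{A(x)}(y)-\sigma_{B(x)}(-y),\qquad y=(u,\xi).\tag{2.2}$$

**Definition 2.1.** Let $\gamma\ge0$. An *affine rule with loss $\gamma$* for $(A,B)$ is an affine map $T\colon S(B)\to N$ such that
$$T(w)-w\in S\big(A+\gamma(A-A)\big)\quad\forall w\in S(B).$$
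A rule with loss $0$ is called *exact*.

No continuity of $T$ is required. The notion refers to a fixed codifferential, as do the inclusions themselves.

**Remark 2.2.** Let $A=-A$ and $B=-B$, and let $T$ have loss $\gamma$. Then $L(w)=T(w)-T(0)=\frac12(T(w)-T(-w))$ is linear, and $L(w)-w\in S((1+2\gamma)A)$.

**Proposition 2.3.** *Condition* (2.1) *implies that*
$$\int_\Omega\big(\sigma_A(Jh)-\sigma_B(-Jh)\big)\,dx\ge0\quad\forall h\in C_0^\infty(\Omega,\mathbb R^m).\tag{2.3}$$
*The converse holds if $A$ and $B$ are bounded. Moreover, if $(A,B)$ satisfies* (2.1)*, then so does $(A-A,B-B)$.*

*Proof.* Given $h$, choose $w\in S(B)$ with $\langle w,Jh\rangle=-\sigma_B(-Jh)$, and take $z$ from (2.1). Then
$$0=\int_\Omega\langle z,Jh\rangle\,dx\le\int_\Omega\big(\sigma_A(Jh)+\langle w,Jh\rangle\big)\,dx,$$
which is (2.3).

Let $A$ and $B$ be bounded, and suppose that $w+S(A)$ does not meet $N$ for some $w\in S(B)$. This set is convex and weakly compact in $L_2$, and the orthogonal complement of $N\cap L_2$ is the closure of $J(C_0^\infty)$. Strict separation gives $h\in C_0^\infty$ with $\int_\Omega(\sigma_A(Jh)+\langle w,Jh\rangle)\,dx<0$, so (2.3) fails.

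For the last assertion, write a selection of $B-B$ as a difference of two selections of $B$ and subtract the corresponding inclusions. □

**Remark 2.4.** The difficulty comes from nonsmoothness in $u$. Suppose that (2.1) holds and that $A-A$ and $B-B$ lie in $\{0\}\times\mathbb R^{m\times d}$. By a theorem of Kirchheim and Kristensen [18, Thm. 5.1], a continuous function $F$ is nonnegative if $F(t\xi)=|t|F(\xi)$ for all real $t$ and $\int F(\nabla h)\,dx\ge0$ for all $h\in C_0^\infty(\mathbb R^d,\mathbb R^m)$. Blowing up (2.3) for $(A-A,B-B)$ at Lebesgue points, we get $B-B\subset A-A$ a.e. Hence any one multiplier from (2.1) is a constant rule with loss $1$.

We fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along it. This limit exists for every sequence in a compact Hausdorff space, and in weak topologies it preserves linear relations.

## 3. One unknown function

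In this section $m=1$, so that $E=\mathbb R\times\mathbb R^d$.

**Theorem 3.1.** *Let $m=1$, let* (2.1) *hold, and suppose that $B(x)$ is a segment parallel to $\mathbb R\times\{0\}$, or a point, for a.e. $x$. Then there is an exact affine rule.*

*Proof.* Write $B(x)=\{w^0(x)-\theta(\beta(x),0)\mid0\le\theta\le1\}$, where $\beta\ge0$ is integrable. Every $w\in S(B)$ has the form $w^0-\theta(\beta,0)$ with a measurable $\theta\colon\Omega\to[0,1]$. We set $\theta=0$ where $\beta=0$, so that $\theta$ depends affinely on $w$.

Put $w^1=w^0-(\beta,0)$. Choose $z^0,z^1\in N$ with $z^i-w^i\in S(A)$, and write $z^1-z^0=(\operatorname{div}f,f)$. For a measurable $\lambda\colon\Omega\to[0,1]$ define
$$z=w+(1-\lambda)(z^0-w^0)+\lambda(z^1-w^1)=z^0+\lambda(z^1-z^0)+\big(\beta(\lambda-\theta),0\big).$$
Then $z-w\in S(A)$ by convexity. Moreover, $z\in N$ if and only if
$$\int_\Omega\big(\lambda\operatorname{div}(hf)+\beta(\lambda-\theta)h\big)\,dx=0\quad\forall h\in C_0^\infty(\Omega).\tag{3.1}$$
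It remains to solve (3.1) by a function $\lambda$ that has values in $[0,1]$ and depends linearly on $\theta$.

Extend $f$, $\beta$ and $\theta$ by zero, and let $f_n$ and $\beta_n\ge0$ be mollifications of $f$ and $\beta$. In a ball $U\supset\overline\Omega$ consider the problem
$$\tfrac1n\Delta\lambda_n+\langle f_n,\nabla\lambda_n\rangle-\beta_n\lambda_n=-\beta_n\theta,\qquad\lambda_n\in W_0^{1,2}(U).$$
It has a unique solution, which is linear in $\theta$. The weak maximum principle, applied to $\lambda_n$ and to $1-\lambda_n$, gives $0\le\lambda_n\le1$ (see [14, Thms. 8.1 and 8.3]). For $h\in C_0^\infty(\Omega)$ we have
$$\int_\Omega\big(\lambda_n\operatorname{div}(hf_n)+\beta_n(\lambda_n-\theta)h\big)\,dx=\frac1n\int_\Omega\lambda_n\Delta h\,dx.$$
The functions $f_n$, $\operatorname{div}f_n$ and $\beta_n$ converge in $L_1$ on the support of $h$. Therefore $\lambda=\operatorname{Lim}\lambda_n$, taken in the weak* topology of $L_\infty(\Omega)$, has the required properties. □

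**Theorem 3.2.** *Let $m=1$ and let* (2.1) *hold. Then there is an affine rule with loss $5$.*

*Proof.* Put $A'=A-A$ and $B'=B-B$. Insert $h=k^{-1}\psi(x)\sin(k\langle\xi,x\rangle)$, where $0\le\psi\in C_0^\infty(\Omega)$ and $\xi\ne0$, into (2.3) for the pair $(A',B')$. Both support functions are even, so letting $k\to\infty$ gives
$$\int_\Omega\psi\,\big(\sigma_{A'}(0,\xi)-\sigma_{B'}(0,\xi)\big)\,dx\ge0.$$
Hence for a.e. $x$ the projection of $B'(x)$ to $\mathbb R^d$ is contained in that of $A'(x)$.

Let $t(x)=\max\{s\mid(s,0)\in A'(x)\}$. By the minimax theorem, $t(x)=\inf_\nu\sigma_{A'(x)}(1,-\nu)$. The infimum is attained, being the distance from a point to a subspace in a seminorm on a finite-dimensional space. Choose a measurable minimizer $\nu(x)$. Then $|v_1-\langle\nu,v_2\rangle|\le t$ for all $(v_1,v_2)\in A'$.

Define the pointwise linear map $\pi(w_1,w_2)=(w_1-\langle\nu,w_2\rangle,0)$. If $w=(w_1,w_2)\in B'(x)$, there is $v_1$ with $(v_1,w_2)\in A'(x)$, and so
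$$w-\pi w=(v_1,w_2)+\big(\langle\nu,w_2\rangle-v_1,0\big)\in2A'(x).\tag{3.2}$$
Consequently $\pi B'$ is admissible. Each of its selections has the form $\pi w$ with $w\in S(B')$. By Proposition 2.3 and (3.2), the pair $(3A',\pi B')$ satisfies (2.1), so Theorem 3.1 gives an exact rule $T'$ for it.

Fix $w_0\in S(B)$ and $z_0\in N$ with $z_0-w_0\in S(A)$, and set $T(w)=z_0+T'(\pi(w-w_0))$. With $w'=w-w_0$ we obtain
$$T(w)-w=(z_0-w_0)+\big(T'(\pi w')-\pi w'\big)-(w'-\pi w')\in S(A+3A'+2A').\qquad\square$$

## 4. Subspaces of small width

In this section we prove the finite-dimensional result needed for $d=1$. Let $\mathbb R^{\le k}$ and $\mathbb R^{>k}$ be the subspaces of $\mathbb R^n$ spanned by the first $k$ and by the last $n-k$ coordinate vectors.

**Definition 4.1.** The *width* of a subspace $V\subset\mathbb R^n$ is
$$\max_k\big(\dim V-\dim(V\cap\mathbb R^{\le k})-\dim(V\cap\mathbb R^{>k})\big).$$

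The minimum of the width over all orderings of the coordinates is the pathwidth of the associated matroid [17]. The width does not change when $V$ is multiplied by an invertible diagonal matrix.

**Theorem 4.2.** *Let $V\subset\mathbb R^n$ have width at most $r$, where $r\ge1$. Then there is a linear projection $Q$ of $\mathbb R^n$ with kernel $V$ such that*
$$\max_i\sum_j|Q_{ij}|\le10\,r^{7/2}.$$

The proof needs a lemma. For a matrix $M$ we write $\|M\|$ for the Euclidean operator norm and $|M|$ for the matrix $(|M_{ij}|)$. The *$k$-th corner* of $M$ is the submatrix $(M_{ij})_{j\le k<i}$.

**Lemma 4.3.** *Let $M$ be a strictly lower triangular $n\times n$ matrix. Suppose that each of its corners has rank at most $r$ and Frobenius norm at most $h$. Then $\||M|\|\le9r^3h$.*

*Proof.* We first reduce to the case
$$M_{ij}=\langle c_i,b_j\rangle\quad(j<i),\qquad b_j,c_i\in\mathbb R^r,\tag{4.1}$$
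by the usual state space realization (cf. [9]). Let $U_k$ be the column space of the $k$-th corner, and let $b_k\in U_k$ be the part of the $k$-th column below the diagonal. Deleting the first coordinate defines a linear map $S_k\colon U_{k-1}\to U_k$. If $c_i$ denotes the first coordinate functional on $U_{i-1}$, then
$$M_{ij}=c_i(S_{i-1}\cdots S_{j+1}b_j)\quad(j<i).$$
Embed each $U_k$ in $\mathbb R^r$ and extend these maps linearly. Both sides of the desired estimate change continuously with the $S_k$, if $h$ is taken to be the largest Frobenius norm of a corner. So we may assume that the $S_k$ are invertible. Then $S_{i-1}\cdots S_{j+1}=\Phi_{i-1}\Phi_j^{-1}$, where $\Phi_k=S_k\cdots S_2$ and $\Phi_1=I$. This gives (4.1).

Put $\delta=r^{-2}$. Let $C_s$ be the best constant in the estimate $\||M|\|\le C_sh$ for matrices of all sizes of the form (4.1) with vectors in $\mathbb R^s$. Clearly $C_0=0$. We shall prove that
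$$C_s\le\frac{2(1+\delta)}\delta+\sqrt\delta+(1+\sqrt\delta)\,C_{s-1}.\tag{4.2}$$

Let the vectors lie in $\mathbb R^s$. For $\varepsilon>0$ and $0\le k\le n$ set
$$P_k=\varepsilon I+\sum_{j\le k}b_jb_j^T,\qquad W_k=\sum_{i>k}c_ic_i^T.$$
Then $\operatorname{tr}(P_kW_k)\le h_\varepsilon^2$, where $h_\varepsilon^2=h^2+\varepsilon\sum_i|c_i|^2$.

Put $k_0=0$. Given $k_l<n$, let $k_{l+1}$ be the first index $k>k_l$ with $P_k\succeq(1+\delta)P_{k_l}$, or $n$ if there is none. The sets $I_l=\{k_l+1,\dots,k_{l+1}\}$ divide $M$ into blocks.

Consider the block with rows $I_{l'}$ and columns $I_l$, where $l'>l$. Its squared Frobenius norm is at most
$$\operatorname{tr}(P_{k_{l+1}}W_{k_{l'}})\le(1+\delta)^{-(l'-l-1)}\operatorname{tr}(P_{k_{l'}}W_{k_{l'}})\le(1+\delta)^{-(l'-l-1)}h_\varepsilon^2.$$
Summing over the block diagonals, we see that the part of $|M|$ outside the diagonal blocks has norm at most
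$$\frac{h_\varepsilon}{1-(1+\delta)^{-1/2}}\le\frac{2(1+\delta)}\delta\,h_\varepsilon.$$

Now consider the diagonal block $I_l\times I_l$, and write $P=P_{k_l}$. Only columns $j<k_{l+1}$ contribute to it. The inequality $P_{k_{l+1}-1}\succeq(1+\delta)P$ fails, so there is a vector $p$ with
$$\langle Pp,p\rangle=1,\qquad\sum_{k_l<j<k_{l+1}}\langle p,b_j\rangle^2<\delta.$$
Put $e=Pp$ and $b_j'=b_j-\langle p,b_j\rangle e$. Then $b_j'\perp p$. Since $P^{1/2}p$ is a unit vector,
$$\sum_{i>k_l}\langle c_i,e\rangle^2=\langle W_{k_l}Pp,Pp\rangle\le\operatorname{tr}(PW_{k_l})\le h_\varepsilon^2.$$
On our block, for $j<i$,
$$M_{ij}=\langle c_i,e\rangle\langle p,b_j\rangle+\langle c_i,b_j'\rangle.$$
The first terms form a matrix of Frobenius norm at most $\sqrt\delta\,h_\varepsilon$. Hence the second terms form a matrix whose corners have Frobenius norm at most $(1+\sqrt\delta)h_\varepsilon$. After projecting the $c_i$ onto $p^\perp$, this matrix has the form (4.1) in dimension $s-1$. Thus every diagonal block of $|M|$ has norm at most
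$$\big(\sqrt\delta+(1+\sqrt\delta)C_{s-1}\big)h_\varepsilon,$$
and so does their direct sum. Letting $\varepsilon\to0$ proves (4.2).

With $\delta=r^{-2}$, inequality (4.2) gives $C_s\le5r^2+(1+1/r)C_{s-1}$. Therefore
$$C_r\le5r^3\big((1+1/r)^r-1\big)\le9r^3.\qquad\square$$

*Proof of Theorem 4.2.* Let $\mu$ be a probability vector with positive entries, and let $D=\operatorname{diag}(\sqrt{\mu_i})$. Denote by $\Pi$ the orthogonal projection with kernel $DV$.

Fix $k$. The projection $I-\Pi$ is the sum of the orthogonal projections onto $DV\cap\mathbb R^{\le k}$, onto $DV\cap\mathbb R^{>k}$, and onto a subspace of dimension at most $r$. The first two have zero $k$-th corner. So every corner of $\Pi$ has rank at most $r$. Its operator norm is at most $\|\Pi-\frac12I\|=\frac12$, so its Frobenius norm is at most $\sqrt r/2$. The matrix $\Pi$ is symmetric and its diagonal entries lie in $[0,1]$. Lemma 4.3 therefore gives
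$$\||\Pi|\|\le1+9r^{7/2}\le10r^{7/2}.$$

The matrix $Q^\mu=D^{-1}\Pi D$ is a projection with kernel $V$, and
$$\sum_i\mu_i\sum_j|Q^\mu_{ij}|=\sum_{i,j}\sqrt{\mu_i}\,|\Pi_{ij}|\sqrt{\mu_j}\le10r^{7/2}.\tag{4.3}$$
The projections with kernel $V$ form an affine space, and the functions $f_i(Q)=\sum_j|Q_{ij}|$ are convex and nonnegative on it. By (4.3), $\inf_Q\sum_i\mu_if_i(Q)\le10r^{7/2}$ for positive $\mu$. The bound extends to every probability vector $\mu$: apply it to $(1-\varepsilon)\mu+\varepsilon\mu'$ with $\mu'$ positive, use $f_i\ge0$, and let $\varepsilon\to0$.

The minimax theorem now gives $\inf_Q\max_if_i(Q)\le10r^{7/2}$. The infimum is attained because $\max_if_i$ is a norm. □

## 5. One independent variable

In this section $d=1$, the set $\Omega$ is a bounded interval, and $\gamma_m=10(2m)^{9/2}$.

**Theorem 5.1.** *Let $d=1$ and let* (2.1) *hold. Then there is an affine rule with loss $\gamma_m$.*

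We deduce the theorem from a statement that does not involve $B$.

**Lemma 5.2.** *Let $C=-C$ be admissible and let $\mathcal D=S(C)$. There is a linear map $R$ from $N+\operatorname{span}\mathcal D$ to $\operatorname{span}\mathcal D$ such that*
$$R|_N=0,\qquad v-Rv\in N\ \text{ for all }v,\qquad R(\mathcal D)\subset\gamma_m\mathcal D.$$

*Proof.* Divide $\Omega$ into $2^n$ equal intervals $I_i=(x_{i-1},x_i)$. Let $X_n$ be the space of continuous $\mathbb R^m$-valued functions that are affine on each $I_i$ and vanish at the ends of $\Omega$. For $v\in L_1(\Omega,E)$ define $Gv\in X_n^*$ by
$$(Gv)(h)=\int_\Omega\langle v,Jh\rangle\,dx.$$
Integration by parts shows that $G$ vanishes on $N$.

Let $\mathcal D_i$ consist of the elements of $\mathcal D$ that vanish outside $I_i$. Since $0\in C(x)$, we have $\mathcal D=\sum_i\mathcal D_i$. The set $G(\mathcal D_i)$ is compact, convex and symmetric. Its elements depend only on $h(x_{i-1})$ and $h(x_i)$, so its span has dimension $n_i\le2m$.

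Choose $v_{i1},\dots,v_{in_i}\in\mathcal D_i$ whose images form a basis of this span with the largest possible absolute determinant. By Cramer's rule, every element of $G(\mathcal D_i)$ has coordinates in $[-1,1]$ in this basis. Order the pairs $(i,l)$ lexicographically, and put
$$H\theta=\sum_{i,l}\theta_{il}v_{il},\qquad F=GH.$$
If $K$ is the unit cube in the space of coefficients $\theta$, then
$$G(\mathcal D)\subset F(K),\qquad H(K)\subset2m\,\mathcal D.\tag{5.1}$$

We claim that $V=\ker F$ has width at most $2m$. Fix $k$, and let $\theta_{\le k}$ be the component of $\theta$ in $\mathbb R^{\le k}$. The map $\theta\mapsto F(\theta_{\le k})$ sends $V$ onto $F(\mathbb R^{\le k})\cap F(\mathbb R^{>k})$, and its kernel is $(V\cap\mathbb R^{\le k})\oplus(V\cap\mathbb R^{>k})$. Suppose that the $k$-th index belongs to the interval $I_i$. The functionals in $F(\mathbb R^{\le k})$ depend only on the values $h(x_j)$ with $j\le i$, and those in $F(\mathbb R^{>k})$ only on the values with $j\ge i-1$. Their intersection thus has dimension at most $2m$, which proves the claim.

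Take $Q$ from Theorem 4.2 with $r=2m$. For $v\in N+\operatorname{span}\mathcal D$ choose $\theta$ with $F\theta=Gv$, and set $R_nv=HQ\theta$. Since $\ker Q=\ker F$, this defines a linear map, which vanishes on $N$. Since $\theta-Q\theta\in\ker F$, we have $G(v-R_nv)=0$. By (5.1), $R_n(\mathcal D)\subset\gamma_m\mathcal D$.

For fixed $v$, all the $R_nv$ lie in one multiple of the weakly compact set $\mathcal D$. Put $Rv=\operatorname{Lim}R_nv$ in the weak topology of $L_1$. Then $R$ is linear, $R|_N=0$ and $R(\mathcal D)\subset\gamma_m\mathcal D$. The spaces $X_n$ increase, so $\int_\Omega\langle v-Rv,Jh\rangle\,dx=0$ for all $h\in\bigcup_nX_n$. Every $h\in C_0^\infty$ is a limit of such functions in $W^{1,\infty}$. Hence $v-Rv\in N$. □

*Proof of Theorem 5.1.* Apply Lemma 5.2 to $C=A-A$. Fix $w_0\in S(B)$ and $z_0\in N$ with $z_0-w_0\in S(A)$. By (2.1), $w-w_0\in N+\mathcal D$ for every $w\in S(B)$, and so $R(w-w_0)\in\gamma_m\mathcal D$. The affine map
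$$T(w)=z_0+(w-w_0)-R(w-w_0)$$
takes values in $N$, and
$$T(w)-w=(z_0-w_0)-R(w-w_0)\in S\big(A+\gamma_m(A-A)\big).\qquad\square$$

The positive results say that one convex problem determines, up to a fixed factor, how large the concave part of the integrand may be.

**Corollary 5.3.** *Let $A=-A$ and $B=-B$. Let $t^*$ be the supremum of those $t\ge0$ for which $(A,tB)$ satisfies* (2.1)*, and let $t_{\rm aff}$ be the supremum of those for which it has an exact affine rule. Then*
$$t_{\rm aff}\le t^*\le(1+2\gamma)\,t_{\rm aff},$$
*where $\gamma=5$ if $m=1$ and $\gamma=\gamma_m$ if $d=1$.*

*Proof.* The first inequality is obvious. If $T$ is a rule with loss $\gamma$ for $(A,tB)$ and $\rho=1+2\gamma$, then $w\mapsto T(\rho w)/\rho$ is an exact rule for $(A,tB/\rho)$. □

## 6. Several unknown functions of several variables

In this section $d,m\ge2$. Let $\xi_1,\xi_2$ be the first two rows of $\xi$, and let $|\cdot|_1$ be the $\ell_1$ norm. We consider integrands
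$$g(x,u,\xi)=a_1(x)|\xi_1|_1+a_2(x)|\xi_2|_1+a_0(x)|u_1-u_2|-b(x)|u_1-u_2|\tag{6.1}$$
with nonnegative coefficients. Such an integrand is a finite maximum plus a finite minimum of linear functions of $(u,\xi)$. At $u^*=0$ the standard codifferential calculus gives the pair $(A,B)$ for which $\sigma_A$ is the sum of the first three terms and $\sigma_B=b|u_1-u_2|$.

**Theorem 6.1.** *Let $d,m\ge2$ and let $\Omega$ be nonempty. There are nonnegative $a_0,a_1,a_2,b\in C_0^\infty(\Omega)$ such that $u^*=0$ is a global minimizer of $\mathcal I$ and* (2.1) *holds, but $(A,B)$ has no affine rule with finite loss.*

The main step is to defeat one prescribed loss.

**Lemma 6.2.** *For every open cube $U$ and every $\gamma\ge0$ there are nonnegative $a_0,a_1,a_2,b\in C_0^\infty(U)$ such that*
$$\int_Ug(x,Jh)\,dx\ge0\quad\forall h\in W^{1,1}(U,\mathbb R^m),$$
*while $(A,B)$ has no affine rule with loss $\gamma$ on $U$.*

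*Proof.* We use the existence of expander graphs (see, e.g., [20]). There is $\kappa>0$ such that, for arbitrarily large $n$, some graph on $\{1,\dots,n\}$ with degrees at most $3$ has at least $\kappa|Y|$ edges leaving every vertex set $Y$ with $|Y|\le n/2$. Integration over level sets gives, for all $\alpha\in\mathbb R^n$,
$$\frac1n\sum_{i,j}|\alpha_i-\alpha_j|\le\frac2\kappa\sum_{\text{edges }\{i,j\}}|\alpha_i-\alpha_j|.$$
Let $\varrho$ be the graph distance and let $\Gamma=\{(i,j)\mid\varrho(i,j)\le1\}$, so that $|\Gamma|\le4n$. The triangle inequality yields, with $C_1=1+8/\kappa$,
$$\frac1n\sum_{i,j}|\alpha_i-\beta_j|\le C_1\sum_{(i,j)\in\Gamma}|\alpha_i-\beta_j|\quad\forall\alpha,\beta\in\mathbb R^n.\tag{6.2}$$

Choose open boxes $V_1,\dots,V_n$ and $H_1,\dots,H_n$, compactly contained in $U$, such that the closures within each family are disjoint and every $V_i$ meets every $H_j$. Thin slabs orthogonal to the $x_1$-axis and to the $x_2$-axis will do. Let $V_i'$ and $H_j'$ be slightly larger boxes with the same properties. Take $0\le\chi_{ij}\in C_0^\infty(V_i\cap H_j)$ with integral $1$, and put
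$$a_0=C_1\sum_{(i,j)\in\Gamma}\chi_{ij},\qquad b=\frac1n\sum_{i,j}\chi_{ij}.$$
Let $0\le a_1\in C_0^\infty(\bigcup V_i')$ equal a constant $\Lambda$ on $\bigcup V_i$. Let $0\le a_2\in C_0^\infty(\bigcup H_j')$ equal $\Lambda$ on $\bigcup H_j$.

Given $h$, let $\alpha_i$ be the mean of $h_1$ over $V_i$ and $\beta_j$ the mean of $h_2$ over $H_j$. By Poincaré's inequality, $\int\chi_{ij}|h_1-h_2|\,dx$ differs from $|\alpha_i-\beta_j|$ by at most
$$C\Big(\int_{V_i}|\nabla h_1|_1\,dx+\int_{H_j}|\nabla h_2|_1\,dx\Big),$$
where $C$ does not depend on $h$ or $\Lambda$. For $\Lambda$ large enough, (6.2) therefore gives $\int_Ug(x,Jh)\,dx\ge0$.

Suppose now that there is a rule with loss $\gamma$. Let $L$ be the linear map of Remark 2.2, and put $\rho=1+2\gamma$ and $e=(1,-1,0,\dots,0)\in\mathbb R^m$. Define
$$w_{ij}=n^{-1}\chi_{ij}\,(e,0),\qquad v_{ij}=L(w_{ij})-w_{ij}.$$
Every sum $\sum\pm w_{ij}$ belongs to $S(B)$. By linearity, every sum $\sum\pm v_{ij}$ belongs to $S(\rho A)$. Hence the $u$-component of $v_{ij}$ has the form $\tau_{ij}(x)e$, where
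$$\sum_{i,j}|\tau_{ij}(x)|\le\rho\,a_0(x)\quad\text{a.e.}\tag{6.3}$$
In the $\xi$-component of $v_{ij}$, the first row vanishes where $a_1=0$, the second vanishes where $a_2=0$, and the other rows are zero.

For each $j$ choose $h^j\in C_0^\infty(U,\mathbb R^m)$ such that, for all $l$,
$$h_1^j=\varrho(l,j)\ \text{ on }V_l',\qquad h_2^j=\varrho(l,j)\ \text{ on }H_l'.$$
The $\xi$-component of $v_{ij}$ is then orthogonal to $\nabla h^j$ a.e. Also $|h_1^j-h_2^j|\le1$ where $a_0>0$. Since $w_{ij}+v_{ij}\in N$,
$$\frac{\varrho(i,j)}n=\int_U\langle w_{ij},Jh^j\rangle\,dx=-\int_U\tau_{ij}\,(h_1^j-h_2^j)\,dx\le\int_U|\tau_{ij}|\,dx.$$
Summing and using (6.3), we get
$$\frac1n\sum_{i,j}\varrho(i,j)\le4nC_1\rho.$$
Fewer than $3\cdot2^s$ vertices lie within distance $s\ge0$ of a given vertex. So for $n\ge6$ the left-hand side is at least $\frac n2\log_2(n/6)$. Thus $8C_1\rho\ge\log_2(n/6)$, which is false if $n$ was chosen large enough. □

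*Proof of Theorem 6.1.* Take disjoint cubes $U_k$ inside a compact subset of $\Omega$, and apply Lemma 6.2 to $U_k$ with $\gamma=k$. Both conclusions of the lemma survive multiplication of all four coefficients by one positive constant. Choose these constants so small that the sums of the coefficients over $k$ converge in every $C^l$ norm.

For the resulting integrand $\mathcal I(u)\ge0=\mathcal I(0)$ for all $u$, and (2.1) holds by Proposition 2.3. A rule with loss $\gamma$ on $\Omega$ would give a rule with the same loss on each $U_k$, by extending selections by zero and restricting the multipliers. This is impossible for $k\ge\gamma$. □

## 7. Examples

The two examples below show that Theorem 3.1 fails if either its hypothesis on $B$ or the hypothesis $m=1$ is dropped. In both, $u^*=0$ and the integrand has the form (2.2).

**Example 1.** Let $d=m=1$ and $\Omega=(-1,1)$. On $(-1,0)$ put $A=B=\{0\}$. On $(1/4,1)$ put $A=\{0\}\times[0,1]$ and $B=\{0\}$. On $(0,1/4)$ put
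$$A=\{(t,s)\mid-\tfrac12\le t\le1-|s|\},\qquad B=\{(w_1,w_2)\mid|w_1|+|w_2|\le1\}.$$
The inclusion $(\zeta',\zeta)\in A+w$ amounts to $\zeta(0)=0$, $\zeta(1/4)\in[0,1]$ and
$$w_1-\tfrac12\le\zeta'\le w_1+1-|\zeta-w_2|\quad\text{a.e. on }(0,1/4),$$
with $\zeta$ constant on the two outer intervals.

Given $w\in S(B)$, solve $\zeta'=w_1+1-|\zeta-w_2|$ with $\zeta(0)=0$. Then $-|\zeta|\le\zeta'\le2$, so $0\le\zeta\le1/2$ on $[0,1/4]$. Hence $|\zeta-w_2|\le3/2$, and the lower bound on $\zeta'$ holds too. Thus (2.1) is satisfied.

Suppose that there is an exact affine rule. For a selection equal to a constant $w$ on $(0,1/4)$, let $\ell(w)$ be the corresponding value $\zeta(1/4)$. The function $\ell$ is affine and nonnegative. For $w=(0,\pm1)$ we have $\zeta'\le|\zeta|$, whence $\ell(0,\pm1)=0$. For $w=(1,0)$ we have $\zeta'\ge1/2$, whence $\ell(1,0)\ge1/8$. This contradicts the identity
$$\ell(1,0)+\ell(-1,0)=\ell(0,1)+\ell(0,-1).$$
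So the loss in Theorem 3.2 cannot be reduced to $0$.

**Example 2.** Let $d=1$, $m\ge2$ and $\Omega=(-1,2)$. Let $\alpha\colon(0,1)\to S^{m-1}$ be a measurable map that carries Lebesgue measure to the uniform probability measure, and put $c=\int_0^1|\alpha_1|\,dx$. Consider
$$\mathcal I(u)=\int_0^1\Big((1+c^{-1})|u'|+c^{-1}|\langle\alpha(x),u\rangle|-|u|\Big)\,dx,$$
where $\sigma_A$ is the sum of the first two terms, $\sigma_B=|u|$, and $A=B=\{0\}$ outside $(0,1)$.

The integral of the last two terms vanishes when $u$ is constant. Also, $u$ differs from its mean on $(0,1)$ by at most $\int_0^1|u'|\,dx$. Hence $\mathcal I\ge0$, and (2.1) holds by Proposition 2.3.

Let $L$ be the linear part of a rule with loss $\gamma$. For $|y|\le1$ let $w_y$ equal $(y,0)$ on $(0,1)$ and zero elsewhere. By Remark 2.2, the $u$-component of $L(w_y)-w_y$ on $(0,1)$ is $c^{-1}\langle k(x),y\rangle\alpha(x)$, for a measurable $k$ with $|k|\le1+2\gamma$. Testing $L(w_y)\in N$ with functions that are constant on $[0,1]$ gives
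$$y=-c^{-1}\int_0^1\langle k(x),y\rangle\,\alpha(x)\,dx.$$
Taking the trace, we find $mc\le1+2\gamma$. The second and fourth moments of $\alpha_1$ are $1/m$ and $3/(m(m+2))$, so Hölder's inequality gives $mc\ge\sqrt{(m+2)/3}$. Therefore
$$\gamma\ge\frac12\Big(\sqrt{\frac{m+2}3}-1\Big)>0.$$

Thus for $d=1$ the smallest loss that serves all integrands lies between constant multiples of $m^{1/2}$ and $m^{9/2}$. We do not know its exact order.
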